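# Distribution-Free Error Estimation for Arbitrary Classification Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-free guarantees for estimating a classifier's error without a test set have relied on the stability or the limited capacity of the learning rule. We show that neither property is needed when accuracy is averaged over the sample size. For every rule, we estimate the error of the classifier fitted to all available observations, using those observations and $m$ unlabeled inputs. Over any $N$ consecutive sample sizes, the average mean squared error is at most $4/\sqrt N+1/(4m)$ for every distribution, whatever the input space and the number of classes. Without unlabeled inputs, a second estimate attains order $\sqrt{K/N}$ for all distributions within Kullback–Leibler divergence $K$ of a reference law. Both results are optimal up to absolute constants. In particular, the order $N^{-1/2}$ cannot be improved for binary labels and a known input distribution. The averaging cannot be removed, and no such guarantee holds for the expected error of the rule.

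## 1 Introduction

A classifier is often fitted to every labeled observation available. Its error probability must then be estimated from the data that produced it. Classical theory treats this problem one family of rules at a time (Devroye, Györfi and Lugosi, 1996). Resubstitution is accurate for rules of limited capacity, and the deleted estimate is accurate for stable rules. The general question is which rules admit an accurate distribution-free error estimate, and how accurate that estimate can be.

At one prescribed sample size, some rules admit none (Gastpar et al., 2024a,b). This does not show that a single distribution can defeat estimation at many sample sizes. We prove that, given unlabeled inputs, it cannot. Later training observations are fresh test points for classifiers fitted earlier, so a poor estimate is soon detected. Each detection corrects a working model of the labels, and only a bounded amount of correction is possible. The working model is therefore usually accurate for the newest classifier, although that classifier has not been tested.

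Guarantees for the deleted estimate begin with Rogers and Wagner (1978) and Devroye and Wagner (1979). They were extended through algorithmic stability by Kearns and Ron (1999) and Bousquet and Elisseeff (2002). Nachum, Urbanke and Weinberger (2025, 2026) study the limits of cross-validation. Progressive validation applies to any rule, but its target is the average error of a sequence of classifiers (Blum, Kalai and Langford, 1999). Unlabeled inputs yield error estimates when refitted classifiers nearly agree (Kääriäinen, 2005) or form a calibrated ensemble (Jiang et al., 2022). They can also be combined with a universally consistent regression estimate (Stone, 1977), which gives consistency but no distribution-free rate. The closest work is that of Gastpar et al. (2024a,b), who ask which algorithms have tight generalization bounds and give necessary and sufficient conditions at a fixed sample size. To our knowledge, no vanishing distribution-free bound was known for arbitrary rules, even on average over the sample size.

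We obtain four results. First, with unlabeled inputs, the error of every rule can be estimated with average squared error $O(N^{-1/2}+m^{-1})$. Second, the training sample alone suffices when the distribution has bounded divergence from a reference law. This includes every distribution on a finite space. Third, we prove matching lower bounds against all estimates. Fourth, we show that these conclusions fail for the expected error of the rule.

The potential arguments behind the upper bounds come from boosting proofs of regularity and multiaccuracy (Trevisan, Tulsiani and Vadhan, 2009; Hébert-Johnson et al., 2018) and from private multiplicative weights (Hardt and Rothblum, 2010). Dwork et al. (2015) used the latter for adaptive data analysis. We handle delay by interleaving, as in Weinberger and Ordentlich (2002). The difference here is that the rule sees every observation without restriction, and the estimate is issued before any fresh label is available. The lower bounds draw on planted models at their recovery threshold (Reeves, Xu and Zadik, 2019) and on the cavity viewpoint (Mézard and Montanari, 2009). All arguments are given in full.

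Section 2 defines the protocol. Sections 3 and 4 give the two estimates, and Section 5 establishes their optimality. Section 6 treats the expected error. Proofs are collected in the Appendix.

## 2 Learning rules and estimation protocol

We first define the target and the information available to an estimate. We then explain why the risk is averaged over the sample size.

### 2.1 Rules and conditional error

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent with common law $P$ on $\mathcal X\times\mathcal Y$. The input space $\mathcal X$ is any measurable space, and $\mathcal Y$ is finite or countable. Write $\mu$ for the law of $X_1$ and $S_n=(Z_1,\dots,Z_n)$.

A *rule* assigns to $S_n$ a classifier $h_n:\mathcal X\to\mathcal Y$, jointly measurable in the sample and the input. It may use internal randomness independent of the data. No relation between $h_n$ and $h_{n+1}$ is assumed. The target is the conditional error
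$$
L_n=P\{(x,y):h_n(x)\ne y\}.
$$

### 2.2 Estimates and averaged risk

An *estimate* $T_n$ is a function of $S_n$, the classifiers $h_1,\dots,h_n$, and $m\ge0$ unlabeled inputs $U_1,\dots,U_m$. These inputs have law $\mu$ and are independent of each other and of everything else. The estimate may depend on the rule but not on $P$. It has no labeled observation beyond those used to fit $h_n$. Its risk is
$$
R_n(P)=\mathbf E(T_n-L_n)^2 .
$$

We study the average of $R_n(P)$ over a window $\{n_0+1,\dots,n_0+N\}$, with the same $P$ throughout. The following variant of the examples of Gastpar et al. (2024a) shows that some averaging is necessary.

**Example 2.1 (A prescribed sample size).** Fix $n$, put $M=2^n$, and let $X$ be uniform on $\{-1,1\}^M$. Under $P_0$, the label is an independent fair sign. Under $P_j$, it is the $j$th coordinate of $X$. The rule returns the first coordinate that agrees with all $n$ labels, or a constant if there is none.

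Give prior mass $1/2$ to $P_0$ and $1/(2M)$ to each $P_j$. Under $P_0$, some coordinate agrees with probability at least $1-e^{-1}$. Suppose that the rule returns coordinate $j$. Then prior mass times likelihood relative to $P_0$ equals $1/2$ for both $P_0$ and $P_j$, while the two errors are $1/2$ and $0$. Since $(T-1/2)^2+T^2\ge1/8$, every estimate has Bayes risk at least $(1-e^{-1})/16$, even though $\mu$ is known.

Averaging does not rescue the deleted estimate. Suppose that the labels are independent fair signs and the rule predicts their product. Then $L_n=1/2$, while the deleted estimate is $0$ or $1$ at every $n$.

## 3 Error estimation with unlabeled inputs

The first estimate evaluates the fitted classifier against a working model of the class probabilities. This model need not be close to the true probabilities. It only has to predict the accuracy of the classifiers that the rule produces.

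### 3.1 Construction

Fix a window, put $k=\lceil\sqrt{N/2}\rceil$, and define the blocks
$$
I_b=\{n_0+(b-1)k+1,\dots,n_0+bk\},\qquad b\ge1. \tag{1}
$$
We construct functions $q_b:\mathcal X\times\mathcal Y\to[0,1]$, starting from $q_1=q_2=0$. Once block $I_{b+1}$ has been observed, compute for each $j\in I_b$ the residual
$$
\widehat d_j=\frac1k\sum_{i\in I_{b+1}}\Big[\mathbf 1\{Y_i=h_j(X_i)\}-q_b\big(X_i,h_j(X_i)\big)\Big].
$$
With $\Pi$ denoting projection onto $[0,1]$, set
$$
q_{b+2}(x,y)=\Pi\Big[q_b(x,y)+\frac1k\sum_{j\in I_b}\widehat d_j\,\mathbf 1\{h_j(x)=y\}\Big]. \tag{2}
$$
For $n\in I_b$, the estimate is
$$
T_n=1-\frac1m\sum_{i=1}^m q_b\big(U_i,h_n(U_i)\big). \tag{3}
$$
The function $q_b$ uses only observations that precede $I_b$, so (3) obeys the protocol. The rule enters only through its predictions after fitting to prefixes of the sample.

### 3.2 Distribution-free risk bound

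**Theorem 3.1 (Arbitrary rules and distributions).** For every rule, every $P$, every window, and every $m\ge1$, the estimate (3) satisfies
$$
R_n(P)\le\varepsilon_n+\frac1{4m},\qquad\text{where }\ \varepsilon_n\ge0\ \text{ and }\ \sum_{n=n_0+1}^{n_0+N}\varepsilon_n\le4\sqrt N .
$$
In particular, its average risk is at most $4/\sqrt N+1/(4m)$.

The bound does not involve the dimension, the number of classes, or any property of the rule. Restarting the construction on the windows $\{2^j,\dots,2^{j+1}-1\}$ removes the need to specify $N$.

**Corollary 3.2 (Most sample sizes).** For every rule and $m\ge1$, there is one sequence of estimates such that, for all $P$, $N$ and $\varepsilon>0$,
$$
\#\Big\{n\le N:\ R_n(P)>\varepsilon+\frac1{4m}\Big\}\le\frac{14\sqrt N}{\varepsilon}.
$$

Thus the exceptional sample sizes have density zero, uniformly over rules and distributions.

## 4 Error estimation from the training sample alone

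Without unlabeled inputs, the working model must describe the joint law. This version applies to any bounded loss. Let $g_n(z)\in[0,1]$ be the loss at $z$ of the predictor fitted to $S_n$, and put $L_n=Pg_n$, where $Pg=\int g\,dP$.

Fix a reference probability measure $\nu$ and a number $K>0$. Use the blocks (1) with $k=\lceil\frac12\sqrt{N/K}\rceil$, and start from $Q_1=Q_2=\nu$. For $j\in I_b$, put
$$
\widehat d_j=\frac1k\sum_{i\in I_{b+1}}g_j(Z_i)-Q_bg_j .
$$
Define
$$
w_b=\frac4k\sum_{j\in I_b}\widehat d_j\,g_j,\qquad
dQ_{b+2}=\frac{e^{w_b}\,dQ_b}{Q_be^{w_b}},\qquad
T_n=Q_bg_n\quad(n\in I_b). \tag{4}
$$

**Theorem 4.1 (No additional data).** Let $1/N\le K\le N$. For every rule and every $P$ with $\operatorname{KL}(P\|\nu)\le K$, the estimate (4) satisfies
$$
\frac1N\sum_{n=n_0+1}^{n_0+N}R_n(P)\le3\sqrt{\frac KN}.
$$

Suppose that each observation is encoded in $\beta$ bits. Taking $\nu$ uniform and $K=\beta\log2$ covers every distribution. The average risk is then small once $N$ is large relative to $\beta$, although the classifiers may form a class of exponential VC dimension.

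## 5 Lower bounds and minimax rates

We now show that each term in these bounds is necessary. In this section $\mathcal X=[0,1]$, $\mathcal Y=\{-1,1\}$, and $\nu$ is uniform on $\mathcal X\times\mathcal Y$. The rules constructed are deterministic and invariant under permutations of the sample.

Let $\lambda_1,\dots,\lambda_N$ be any nonnegative weights with sum one. Allowing arbitrary weights shows that the lower bounds are not caused by the smallest sample sizes.

### 5.1 Known input distribution

**Theorem 5.1 (Uniform inputs).** There is an absolute constant $c>0$ with the following property. For every $N$ and all weights $\lambda_n$, there is a rule such that all estimates, with any number of unlabeled inputs, satisfy
$$
\sup_{P:\ \mu\text{ uniform}}\ \sum_{n=1}^N\lambda_nR_n(P)\ge\frac c{\sqrt N}.
$$

The distributions in the proof contain order $\sqrt N$ signals of strength $N^{-1/4}$, each hidden among irrelevant coordinates. The numbers of irrelevant coordinates vary, so the signals become detectable at different sample sizes. At each size, the rule uses coordinates that cannot yet be identified as either signal or noise.

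### 5.2 Unknown input distribution

**Theorem 5.2 (Limited additional data).** Let $0<\delta<1$, $N\ge1$ and $m\ge0$ satisfy $m\delta^2\le1$. There is a rule such that all estimates, even with $m$ additional labeled observations, satisfy
$$
\sup_{P:\ \operatorname{KL}(P\|\nu)\le(2N\delta^2+4)\delta^2}\ \sum_{n=1}^N\lambda_nR_n(P)\ge\frac{\delta^2}{1000}.
$$

### 5.3 Minimax rates

For estimates with $m$ unlabeled inputs, define
$$
\mathfrak R(N,m)=\sup_{\text{rules}}\ \inf_{T_1,\dots,T_N}\ \sup_P\ \frac1N\sum_{n=1}^NR_n(P).
$$
Let $\mathfrak R_K(N)$ be the same quantity with $m=0$ and with $P$ restricted by $\operatorname{KL}(P\|\nu)\le K$.

**Corollary 5.3 (Optimal accuracy).** Up to absolute constants, for all $N\ge1$, $m\ge0$ and $1/N\le K\le N$,
$$
\mathfrak R(N,m)\asymp\frac1{\sqrt N}+\frac1{m+1},
\qquad
\mathfrak R_K(N)\asymp\sqrt{\frac KN}.
$$

Consequently, order $\sqrt N$ unlabeled inputs are necessary and sufficient to reach the best distribution-free rate.

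## 6 Conditional and expected error

The expected error $\mathbf EL_n$ describes the rule over repeated samples. Cross-validation often tracks it more closely than it tracks $L_n$ (Bates, Hastie and Tibshirani, 2024). For arbitrary rules, however, it is the harder target. Luo and Barber (2024) establish limits on black-box tests for it. The following elementary statement shows that neither a known input law nor averaging over $n$ makes it estimable.

**Proposition 6.1 (Expected error).** Let $X$ be uniform on $\{0,1\}$ and let the labels be binary. There are a rule and a constant $c'>0$ such that, for every $N\ge64$ and all estimates,
$$
\sup_P\frac1N\sum_{n=1}^N\mathbf E(T_n-\mathbf EL_n)^2\ge c'.
$$

## 7 Discussion

An unstable rule can make its error impossible to estimate at a prescribed sample size. Given enough unlabeled inputs, a fixed distribution can sustain this at only a vanishing fraction of sample sizes. The optimal averaged root mean squared error over arbitrary rules is of order $N^{-1/4}$.

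The guarantees do not identify the exceptional sample sizes, and Example 2.1 rules out a guarantee at every size. Both estimates require fitting the rule to earlier prefixes of the sample. The second also requires integration under the tilted laws in (4), which may be expensive. Reducing these costs is left for further work.

# Appendix

## A Upper bounds: proofs

Put $B=\lceil N/k\rceil$. The analysis runs the recursions through index $B+2$. This uses observations beyond the window, but the estimates do not depend on them.

### A.1 Proof of Theorem 3.1

Define
$$
\langle f,g\rangle=\int\sum_yf(x,y)g(x,y)\,\mu(dx).
$$
Let $\eta(x,y)=P(Y=y\mid X=x)$ and $e_j(x,y)=\mathbf 1\{h_j(x)=y\}$. Then $\|\eta\|\le1$, $\|e_j\|=1$ and $L_j=1-\langle e_j,\eta\rangle$. For $j\in I_b$, put
$$
d_j=\langle e_j,\eta-q_b\rangle\in[-1,1],\qquad D_b=\|\eta-q_b\|^2 .
$$

Condition on the rule's randomness and on the observations through the end of $I_b$. This fixes $q_b$ and $h_j$ for all $j\in I_b$. Each $\widehat d_j$ is then an average of $k$ independent variables in $[-1,1]$ with mean $d_j$. Hence
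$$
\mathbf E(\widehat d_j-d_j)^2\le1/k. \tag{5}
$$

Since $\eta$ takes values in $[0,1]$, the projection in (2) does not increase the distance to $\eta$. Convexity gives $\|k^{-1}\sum_j\widehat d_je_j\|^2\le k^{-1}\sum_j\widehat d_j^{\,2}$. Therefore
$$
D_{b+2}\le D_b-\frac2k\sum_{j\in I_b}\widehat d_jd_j+\frac1k\sum_{j\in I_b}\widehat d_j^{\,2}
=D_b+\frac1k\sum_{j\in I_b}\big\{(\widehat d_j-d_j)^2-d_j^2\big\}.
$$
Take expectations, use (5), and sum over $b\le B$. The terms $D_b-D_{b+2}$ telescope, and $D_1=D_2\le1$. Thus
$$
\sum_{n=n_0+1}^{n_0+N}\mathbf Ed_n^2\le2k+B\le\sqrt{8N}+3 .
$$
For $N\ge7$, the right side is at most $4\sqrt N$. For $N\le6$, the left side is at most $N\le4\sqrt N$.

Given the labeled data and the classifiers, $T_n-L_n$ has mean $d_n$ and variance at most $1/(4m)$. The theorem follows with $\varepsilon_n=\mathbf Ed_n^2$. $\square$

### A.2 Proof of Corollary 3.2

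On the dyadic windows, Theorem 3.1 gives
$$
\sum_{n\le N}\varepsilon_n\le\sum_{j:\,2^j\le N}4\cdot2^{j/2}\le14\sqrt N .
$$
Every index counted in the corollary has $\varepsilon_n>\varepsilon$. $\square$

### A.3 Proof of Theorem 4.1

For $j\in I_b$, put $d_j=Pg_j-Q_bg_j=L_j-T_j$, and let $D_b=\operatorname{KL}(P\|Q_b)$. The conditioning used for (5) gives $\mathbf E(\widehat d_j-d_j)^2\le1/(4k)$.

The range of $w_b$ has length at most $(4/k)\sum_j|\widehat d_j|$. By Hoeffding's lemma and Cauchy–Schwarz,
$$
\log Q_be^{w_b}\le Q_bw_b+\frac2k\sum_{j\in I_b}\widehat d_j^{\,2}.
$$
Since $Pw_b-Q_bw_b=(4/k)\sum_j\widehat d_jd_j$, it follows that
$$
D_{b+2}=D_b-Pw_b+\log Q_be^{w_b}
\le D_b+\frac2k\sum_{j\in I_b}\big\{(\widehat d_j-d_j)^2-d_j^2\big\}.
$$
Take expectations and sum over $b\le B$, using $D_1=D_2\le K$ and $D_b\ge0$. This gives
$$
\sum_{n=n_0+1}^{n_0+N}R_n(P)\le kK+\frac B4\le\sqrt{NK}+K+\frac14\le3\sqrt{NK},
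$$
where the last step uses $1/N\le K\le N$. $\square$

## B Known input distribution: construction and proof

All signals act on one binary label, so their posterior laws are dependent. We first show that a constant number of signals is ambiguous in expectation. This expectation could come from rare samples on which many signals are ambiguous at once. We then show that signals that are ambiguous together are usually positively correlated, in which case one classifier can exploit them jointly.

### B.1 Model and rule

Put
$$
\kappa=\frac1{100},\quad \rho=\frac{\kappa^5}{512},\quad \delta=N^{-1/4},\quad A=\lceil2\sqrt N\rceil+3,\quad r=\max\{1,\lfloor\rho A\rfloor\}.
$$
Then $r\delta^2\le1$, $r\ge\rho A/2$ and $r-1\le\rho A$.

From the binary digits of a uniform input $x$, read independent fair signs $x_{ij}$, for $1\le i\le r$ and $1\le j\le2^{A-1}$, and an independent uniform variable $u(x)\in[0,1]$. Set $x_{i0}=0$. The signs with first index $i$ form *group* $i$.

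Draw $a_1,\dots,a_r$ independently and uniformly from $\{0,\dots,A-1\}$, and put $M_i=2^{a_i}$. The vector $a$ will be fixed at the end of the proof. Given $a$, draw independent parameters $\theta_i$, with prior mass $1/2$ at $0$ and mass $1/(2M_i)$ at each of $1,\dots,M_i$. Under $P_\theta$, the input is uniform and
$$
\mathbf E(Y\mid X=x)=f_\theta(x)=\frac14\operatorname{Im}\prod_{i=1}^r\big(1+\sqrt{-1}\,\delta\,x_{i\theta_i}\big).
$$
The product has modulus at most $(1+\delta^2)^{r/2}<2$, so $|f_\theta|\le1/2$. Isolating the $i$th factor gives
$$
f_\theta=f^0+x_{i\theta_i}\Delta,\qquad |f^0|\le\tfrac12,\qquad|\Delta|\le\tfrac\delta2, \tag{6}
$$
where $f^0$ and $\Delta$ involve neither $\theta_i$ nor group $i$. The likelihood of $S_n$ relative to $\nu^n$ is $\prod_{t\le n}\{1+Y_tf_\theta(X_t)\}$.

For a nonempty set $G\subset\{1,\dots,r\}$ and indices $j_l\in\{1,\dots,M_l\}$, $l\in G$, put
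$$
\varphi(x)=\frac12\operatorname{Im}\prod_{l\in G}\big(1+\sqrt{-1}\,|G|^{-1/2}x_{lj_l}\big). \tag{7}
$$
Then $|\varphi|\le1$. Associate with $\varphi$ the classifier that predicts $+1$ exactly when $u(x)\le\{1+\varphi(x)\}/2$. Its error under $P_\theta$ is $\frac12-\frac12\int\varphi f_\theta\,dx$. Let $\mathcal H$ be the finite family of these classifiers.

Given $a$ and $S_n$, the rule returns the member of $\mathcal H$ whose error has the largest posterior variance, breaking ties in a fixed order. Denote this variance by $V_n$. Unlabeled inputs are independent of $(\theta,S_n)$, so every estimate has Bayes risk at least $\mathbf E(V_n\mid a)$.

Fix $n\le N$. Let $\theta'$ be a draw from the posterior, independent of $\theta$ given $(a,S_n)$. Primes on probabilities and moments indicate conditioning on $(a,\theta,S_n)$. Define
$$
\sigma_i=\mathbf 1\{\theta_i'=\theta_i\ne0\},\qquad
\pi_i=\mathbf P'(\sigma_i=1),\qquad
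\mathcal A=\{i:\tfrac17\le\pi_i\le\tfrac12\}.
$$
A *column* is the vector of the $n$ sample values of one sign $x_{ij}$, with $1\le j\le M_i$. If $\theta_i\ne0$, the column with $j=\theta_i$ is the *true column* of group $i$, and the others are *decoys*.

### B.2 Ambiguous groups

**Lemma B.1.** For every $i$, $\mathbf P(i\in\mathcal A)\ge1/(16A)$.

*Proof.* With the notation of (6), define for $v\in\{-1,1\}^n\cup\{0\}$
$$
W(v)=\prod_{t\le n}\big[1+Y_t\{f^0(X_t)+v_t\Delta(X_t)\}\big].
$$
Let $F(v)$ be the prior average of $W(v)$ over the parameters other than $\theta_i$. The mean of $F(v)$ over uniform $v\in\{-1,1\}^n$ is $F(0)$. Hence $\Lambda(v)=F(v)/F(0)$ has mean one.

Condition on $\theta_i\ne0$, an event of probability $1/2$ that is independent of $a$. Let $v^*$ be the true column, put $\Lambda^*=\Lambda(v^*)$, and let $\Sigma$ be the sum of $\Lambda$ over the decoys. Bayes' formula gives
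$$
\pi_i=\frac{\Lambda^*}{M_i+\Lambda^*+\Sigma}. \tag{8}
$$
The labels, the other groups and $v^*$ have joint density $F(v^*)$ relative to the uniform law. This density does not involve $a_i$, so these variables and the other exponents are jointly independent of $a_i$. Given all of them and $a_i$, the decoys are independent and uniform.

Given the labels, the other groups and their exponents, $v^*$ has density $\Lambda$. Thus $\mathbf P(\Lambda^*\le1/2)\le1/2$.

For the upper tail, let $\mathbf E_0$ denote expectation when the labels, the inputs and $v$ are independent and uniform. By Cauchy–Schwarz, $F(v)^2/F(0)$ is at most the prior average of $W(v)^2/W(0)$. For fixed parameters, the last ratio is a product of $n$ independent factors under $\mathbf E_0$. Each has mean
$$
1+\mathbf E_0\frac{\Delta(X)^2}{1+Yf^0(X)}\le1+\delta^2 .
$$
Consequently,
$$
\mathbf E\Lambda^*=\mathbf E_0\frac{F(v)^2}{F(0)}\le e^{n\delta^2}\le e^{\sqrt N}\le\frac{2^{A-1}}4 .
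$$
Markov's inequality and the lower-tail bound give $\mathbf P(1/2<\Lambda^*\le2^{A-1})\ge1/4$.

On this event, exactly one of the $A$ values of $a_i$ satisfies $M_i/2<\Lambda^*\le M_i$. Given that value, $\Sigma$ has mean $M_i-1$, so $\Sigma\le2M_i$ with probability at least $1/2$. When both hold, (8) lies in $[1/7,1/2]$. The total probability is at least $\frac12\cdot\frac14\cdot\frac1A\cdot\frac12$. $\square$

### B.3 Crossing pairs

For an ordered pair $(i,l)$, let $p_{11}$, $p_{10}$ and $p_{01}$ be the $\mathbf P'$-probabilities that $(\sigma_i,\sigma_l)$ equals $(1,1)$, $(1,0)$ and $(0,1)$. Call the pair *crossing* if all three are at least $\kappa$. A diagonal pair is never crossing.

**Lemma B.2.** For $i\ne l$, the pair $(i,l)$ is crossing with probability at most $16/(\kappa^4A^2)$.

*Proof.* A crossing pair has $\theta_i\ne0$ and $\theta_l\ne0$, so condition on this event. Let $F(v,w)$ be the likelihood with columns $v$ and $w$ inserted in factors $i$ and $l$, averaged over the other parameters.

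Condition further on the labels, the other groups and their exponents, and the values $v^*,w^*$ of the two true columns. The law of these variables does not involve $(a_i,a_l)$. Hence $a_i$ and $a_l$ remain independent and uniform. Given them, the decoys of both groups are independent and uniform.

By Bayes' formula,
$$
\frac{p_{01}}{p_{11}}=\frac{M_iF(0,w^*)+\sum_vF(v,w^*)}{F(v^*,w^*)},
$$
where $v$ runs over the decoys of group $i$. Put $\gamma=F(0,w^*)/F(v^*,w^*)$, which is fixed by the conditioning. Given $a_i$, the displayed ratio is at least $M_i\gamma$ and has mean at most $2M_i\gamma$.

For a crossing pair, this ratio lies in $[\kappa,1/\kappa]$. By Markov's inequality, that has conditional probability at most
$$
\frac1A\sum_{s\ge0:\ 2^s\gamma\le1/\kappa}\frac{2\cdot2^s\gamma}{\kappa}\le\frac4{\kappa^2A}.
$$
The same bound holds for $p_{10}/p_{11}$. Under the conditioning, the first ratio depends only on $a_i$ and the decoys of group $i$, and the second only on $a_l$ and the decoys of group $l$. The two events are therefore independent, and the bounds multiply. $\square$

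### B.4 Posterior variance of the error

Let $C$ be the number of ordered crossing pairs.

**Lemma B.3.** Almost surely, $V_n\ge\delta^2(\kappa|\mathcal A|-C)/25600$.

*Proof.* The claim is trivial if $\mathcal A$ is empty. Otherwise, the sum of $p_{11}$ over $\mathcal A\times\mathcal A$ is
$$
\mathbf E'\Big(\sum_{i\in\mathcal A}\sigma_i\Big)^2\ge\frac{|\mathcal A|^2}{49}.
$$
Since $1/49-\kappa\ge\kappa$, at least $\kappa|\mathcal A|^2$ of these pairs have $p_{11}\ge\kappa$. If such a pair is not crossing, then $p_{10}<\kappa$ or $p_{01}<\kappa$. In the first case,
$$
\operatorname{Cov}'(\sigma_i,\sigma_l)=\pi_i(1-\pi_l)-p_{10}\ge\frac1{14}-\kappa\ge\frac1{20},
$$
and the second case is symmetric. It follows that, for some $i\in\mathcal A$, the set
$$
G=\{l\in\mathcal A:\operatorname{Cov}'(\sigma_i,\sigma_l)\ge1/20\}
$$
has size at least $(\kappa|\mathcal A|^2-C)/|\mathcal A|\ge\kappa|\mathcal A|-C$. This set contains $i$.

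Put $H=\sum_{l\in G}\sigma_l$. By Cauchy–Schwarz,
$$
\operatorname{Var}'(H)\ge\frac{\operatorname{Cov}'(H,\sigma_i)^2}{\operatorname{Var}'(\sigma_i)}\ge\frac{|G|^2}{100}.
$$

Take the function (7) with this $G$ and $j_l=\theta_l$, and put $\tau=\delta|G|^{-1/2}$. Expand $\varphi$ and $f_{\theta'}$ in monomials of the independent signs. Their common monomials correspond to the odd-sized subsets of $\{l\in G:\sigma_l=1\}$, and the two coefficients of each have the same sign. By orthonormality,
$$
\int\varphi f_{\theta'}\,dx=\frac{\psi(H)}8,\qquad \psi(H)=\sum_{s\text{ odd}}\binom Hs\tau^s .
$$
We have $\psi(H+1)-\psi(H)\ge\tau$. Writing a variance as half the mean squared difference of two independent copies gives $\operatorname{Var}'\psi(H)\ge\tau^2\operatorname{Var}'(H)$.

The classifier associated with $\varphi$ has error $\frac12-\psi(H)/16$ under $P_{\theta'}$. The posterior variance of its error is therefore at least $\delta^2|G|/25600$. Although $\varphi$ was selected using $\theta$, the classifier belongs to $\mathcal H$, and $V_n$ is the maximum over all of $\mathcal H$. $\square$

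### B.5 Proof of Theorem 5.1

By Lemmas B.1 and B.2,
$$
\mathbf E(\kappa|\mathcal A|-C)\ge\frac rA\Big(\frac\kappa{16}-\frac{16(r-1)}{\kappa^4A}\Big)\ge\frac rA\cdot\frac\kappa{32}\ge\frac{\kappa\rho}{64}.
$$
Lemma B.3 now gives $\mathbf EV_n\ge c/\sqrt N$ for every $n\le N$, with $c=\kappa\rho/(64\cdot25600)$. Hence some value of $a$ satisfies
$$
\sum_{n=1}^N\lambda_n\mathbf E(V_n\mid a)\ge\frac c{\sqrt N}.
$$
Fix this value and the corresponding rule. For any estimates, the prior average of $\sum_n\lambda_nR_n(P_\theta)$ is at least $c/\sqrt N$. The same bound then holds for some $\theta$. $\square$

## C Unknown input distribution: construction and proof

### C.1 Proof of Theorem 5.2

Put $r=\lceil2N\delta^2\rceil+2$ and $M_i=2^i$ for $0\le i\le r$. Read signs $x_{ij}$, $1\le j\le M_i$, from the leading binary digits of the input. Draw independent parameters $\theta_i$ with the prior of Appendix B.1.

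Under $P_\theta$, the label is a fair sign and $\xi_{ij}=Yx_{ij}$ has mean $\delta\,\mathbf 1\{\theta_i=j\}$. The label, the variables $\xi_{ij}$ and the remaining digits are mutually independent, and the remaining digits are fair. Each biased sign contributes at most $\delta^2$ to the divergence, so
$$
\operatorname{KL}(P_\theta\|\nu)\le(r+1)\delta^2\le(2N\delta^2+4)\delta^2 .
$$

Fix $n\le N$, and let $\Lambda_{ij}=\prod_{t\le n}(1+\delta\xi_{ij,t})$. Call $(i,j)$ *critical* if $M_i/2<\Lambda_{ij}\le M_i$. The rule returns $x\mapsto x_{ij}$ for the lexicographically first critical pair, or a constant if there is none. In the first case,
$$
L_n=\tfrac12-\tfrac\delta2\mathbf 1\{\theta_i=j\}.
$$

Let $E_i$ be the event that group $i$ contains a critical pair. These events are independent under the prior mixture. Let $\alpha_i$ and $\beta_i$ be the probabilities that an unbiased and a biased coordinate of group $i$ are critical. A change of measure gives $\beta_i\le M_i\alpha_i$. Therefore
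$$
p_i:=\mathbf P(E_i\mid\theta_i=0)=1-(1-\alpha_i)^{M_i}\ge1-e^{-\beta_i}\ge\beta_i/2 .
$$
Also $\beta_i\le\mathbf P(E_i\mid\theta_i\ne0)\le p_i+\beta_i\le3p_i$. Together these give
$$
1-e^{-\beta_i}\le\mathbf P(E_i)\le2p_i. \tag{9}
$$

For a biased coordinate, the likelihood ratio $\Lambda$ satisfies $\mathbf P(\Lambda\le1/2)\le1/2$ and $\mathbf E\Lambda=(1+\delta^2)^n\le2^r/4$. Hence $\sum_i\beta_i=\mathbf P(1/2<\Lambda\le2^r)\ge1/4$. By (9) and independence,
$$
\mathbf P\Big(\bigcup_iE_i\Big)\ge1-e^{-1/4}. \tag{10}
$$

We next bound the risk on the event that $i$ is the first group with a critical pair. Fix all labels, the unused digits, and the parameters and $\xi$-variables of the other groups. Fix training values of group $i$ that lie in $E_i$, and let $j$ be the selected coordinate. Let $\Lambda'$ be the likelihood ratio of this coordinate on the $m$ additional observations.

Relative to the uniform law of group $i$, prior mass times likelihood equals $1/2$ for $\theta_i=0$ and is at least $\Lambda'/4$ for $\theta_i=j$. The two errors differ by $\delta/2$. Whatever value the estimate takes, these two parameters contribute at least $\min(1,\Lambda')\,\delta^2/32$ to the integrand of the Bayes risk. Under the uniform law,
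$$
\mathbf E\min(1,\Lambda')=1-\tfrac12\mathbf E|\Lambda'-1|\ge1-\tfrac12\sqrt{(1+\delta^2)^m-1}\ge1-\tfrac12\sqrt{e-1}\ge\tfrac13 .
$$
Summing over $i$ and using (9) and (10), the Bayes risk at $n$ is at least
$$
\frac{\delta^2}{96}\sum_ip_i\prod_{l<i}\mathbf P(E_l^c)
\ge\frac{\delta^2}{192}\,\mathbf P\Big(\bigcup_iE_i\Big)
\ge\frac{\delta^2}{1000}.
$$
The prior does not depend on $n$, so averaging with the weights $\lambda_n$ proves the theorem. $\square$

### C.2 Proof of Corollary 5.3

Theorems 3.1 and 4.1 give the upper bounds, except for $\mathfrak R(N,0)$, where the estimate $T_n=1/2$ suffices.

For the lower bounds, take uniform weights. Theorem 5.1 gives $\mathfrak R(N,m)\ge c/\sqrt N$. Theorem 5.2 with $\delta^2=1/\{2(m+1)\}$ gives $\mathfrak R(N,m)\ge1/\{2000(m+1)\}$.

Finally, apply Theorem 5.2 with $m=0$ and $\delta^2=\frac15\sqrt{K/N}$. Since $K\ge1/N$,
$$
(2N\delta^2+4)\delta^2=\frac{2K}{25}+\frac45\sqrt{\frac KN}\le K .
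$$
Hence $\mathfrak R_K(N)\ge\sqrt{K/N}/5000$. $\square$

## D Expected error: proof of Proposition 6.1

Put $W_n=\sum_{t\le n}Y_t\mathbf 1\{X_t=0\}$. The rule predicts $+1$ at $x=0$. At $x=1$, it predicts $+1$ exactly when $W_n>0$.

Let $\gamma=4/\sqrt N\le1/2$. Under $P_\pm$, set $Y=1$ when $X=1$, and let $\mathbf E(Y\mid X=0)=\pm\gamma$. Then $W_n$ has mean $\pm n\gamma/2$ and variance at most $n/2$. For $N/2\le n\le N$, Chebyshev's inequality gives $P_+(W_n\le0)\le1/4$ and $P_-(W_n>0)\le1/4$. Thus $\mathbf EL_n\le3/8$ under $P_+$ and $\mathbf EL_n\ge5/8$ under $P_-$.

Moreover,
$$
\operatorname{KL}(P_+^n\|P_-^n)=\frac{n\gamma}2\log\frac{1+\gamma}{1-\gamma}\le2N\gamma^2=32 .
$$
We use the inequality $\int\min(dP,dQ)\ge\frac12e^{-\operatorname{KL}(P\|Q)}$ (Tsybakov, 2009, Lemma 2.6). It shows that the two risks at each such $n$ sum to at least $e^{-32}/64$. Unlabeled inputs have the same law under $P_+$ and $P_-$ and do not affect this bound. Averaging over $n$ proves the claim with $c'=e^{-32}/256$. $\square$

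## References

Bates, S., Hastie, T. and Tibshirani, R. (2024). Cross-validation: what does it estimate and how well does it do it? *Journal of the American Statistical Association* 119.

Blum, A., Kalai, A. and Langford, J. (1999). Beating the hold-out: bounds for K-fold and progressive cross-validation. *COLT*.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research* 2.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Devroye, L. and Wagner, T. (1979). Distribution-free performance bounds for potential function rules. *IEEE Transactions on Information Theory* 25.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *STOC*.

Gastpar, M., Nachum, I., Shafer, J. and Weinberger, T. (2024a). Fantastic generalization measures are nowhere to be found. *ICLR*.

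Gastpar, M., Nachum, I., Shafer, J. and Weinberger, T. (2024b). Which algorithms have tight generalization bounds? arXiv preprint.

Hardt, M. and Rothblum, G. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.

Hébert-Johnson, Ú., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.

Jiang, Y., Nagarajan, V., Baek, C. and Kolter, J. Z. (2022). Assessing generalization of SGD via disagreement. *ICLR*.

Kääriäinen, M. (2005). Generalization error bounds using unlabeled data. *COLT*.

Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation* 11.

Luo, Y. and Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv preprint.

Mézard, M. and Montanari, A. (2009). *Information, Physics, and Computation*. Oxford University Press.

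Nachum, I., Urbanke, R. and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

Nachum, I., Urbanke, R. and Weinberger, T. (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.

Rogers, W. and Wagner, T. (1978). A finite sample distribution-free performance bound for local discrimination rules. *Annals of Statistics* 6.

Stone, C. (1977). Consistent nonparametric regression. *Annals of Statistics* 5.

Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Weinberger, M. and Ordentlich, E. (2002). On delayed prediction of individual sequences. *IEEE Transactions on Information Theory* 48.
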